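# A Size Gap for Neural Functionals on Gaussian Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation equivariant neural functional networks (NFNs) are universal on generic weights. However, each of their channels is as large as the input network, so only narrow NFNs are practical. This work determines what narrow NFNs can compute when the input has fixed depth, width $n\to\infty$ and independent Gaussian weights, and the target is equivariant and stable under small weight noise. Such a target splits orthogonally into a *forest part* and a *cyclic part*. We prove that an NFN with a smooth activation and size independent of $n$ approximates the forest part. We also prove that NFNs with $n^{1-\delta}$ channels, depth $n^{o(1)}$ and polynomially bounded parameters have vanishing correlation with the cyclic part, even when given neuron identifiers. The optimal error is therefore the norm of the cyclic part, and growing from constant to almost linear size gains nothing. The threshold of $n$ channels is sharp. As an application, we show that these NFNs detect a random rank-one update below the spectral threshold no better than the Frobenius norm does. Their limiting accuracy stays below 64%, while the optimal accuracy tends to 100% as the update approaches the threshold.

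## 1 Introduction

Neural functionals take the weights of another network as input. Zhou et al. [1] and Navon et al. [2] characterized the linear layers that respect the permutation symmetries of these weights. The resulting architectures have been used to predict generalization, classify and edit implicit representations, and prune random initializations.

An NFN with $c$ channels stores $c$ numbers for every input weight, and Zhou et al. identify this activation size as an obstacle to processing large networks. This raises a basic question about the design. Which tasks can be solved with few channels, and how much is gained by adding more?

In this work, we answer the question for wide networks with independent Gaussian weights, and for all equivariant targets that are stable under small weight noise. Each term in the Hermite expansion of a target is indexed by a small graph of neurons and weights. Collecting forests and graphs with cycles separately gives $\Phi=\Phi^{\mathrm{for}}+\Phi^{\mathrm{cyc}}$. Our main result, Theorem 1, shows that $\|\Phi^{\mathrm{cyc}}\|$ is the optimal error over the whole range from large constant size to almost linear size (Table 1).

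**Table 1.** Approximation of stable targets on Gaussian weights of width $n$, by NFNs with smooth activation, constant depth and polynomially bounded parameters.

| Channels | Result |
|---|---|
| Independent of $n$ | Error $\lVert\Phi^{\mathrm{cyc}}\rVert+\varepsilon$ is achievable |
| At most $n^{1-\delta}$ | Error is at least $\lVert\Phi^{\mathrm{cyc}}\rVert-o(1)$ |
| $n\log n$ | The 4-cycle is computed with vanishing error |

The main difficulty is the lower bound. A network with $n^{1-\delta}$ channels can identify its neurons and compute functions of very high degree, so neither symmetry nor a polynomial expansion of the network limits it. Instead, we cut a cycle at two edges and give the corresponding blocks of weights to two players. The cycle statistic becomes a bilinear form of small operator norm, and the NFN becomes a short conversation between the players. A martingale argument shows that this conversation reveals almost nothing about the form.

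We then apply the theorem to compressing NFNs, to classifying networks, and to detecting low-rank updates. The lower bound also extends to weights obtained from the initialization by a short run of SGD.

**Relation to universality results.** Dayan et al. [5] prove that the main weight-space architectures are universal on compact sets of weights with distinct biases in each layer. In that theory the size is unrestricted, and failures are confined to a set of measure zero. Gaussian weights have distinct biases almost surely. Our results show that at sublinear size there are failures on typical inputs, and they give the exact asymptotic error for every stable target.

## 2 Narrow neural functionals

We fix the model in Sec. 2.1, define the decomposition in Sec. 2.2, and state the results in Sec. 2.3.

### 2.1 Preliminaries

**Weights.** The input is an MLP with a fixed number $L$ of layers. We treat both settings of [1]. In the NP setting, every layer has $n$ permutable neurons. In the HNP setting, $L\ge3$, each hidden layer has $n$ permutable neurons, and the input and output dimensions are fixed.

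We write $W_e$ for the entries of the $n\times n$ matrices. The other parameters attached to a permutable neuron $j$ form a vector $\xi_j$ of fixed length. It contains the bias of $j$, unless $j$ is an input, and in the HNP setting also the weights joining $j$ to the inputs or outputs. We omit the HNP output bias. After dividing each parameter by its initialization scale, we assume that the coordinates of $U=(W,\xi)$ are independent $N(0,1)$ variables.

**Targets.** A target has one real output $\Phi_r(U)$ for each *site* $r$. There are three kinds:

- an invariant target has a single site ($\rho=0$);
- a neuron-level target has a site for each bias of one permutable layer ($\rho=1$);
- a weight-level target has a site for each entry of one $n\times n$ matrix ($\rho=2$).

Targets are always equivariant to neuron permutations. An equivariant map on the whole weight space is a finite list of such targets. We use the inner product
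$$\langle F,\Phi\rangle=n^{-\rho}\sum_r\mathbb E\,[F_r(U)\Phi_r(U)]$$
and its norm. All objects are sequences indexed by $n$.

A target is **stable** if $\|\Phi\|=O(1)$ and, for an independent copy $U'$ of $U$,
$$\lim_{t\to0}\ \limsup_{n\to\infty}\big\|\Phi(U)-\Phi\big(\sqrt{1-t^2}\,U+tU'\big)\big\|=0 .$$
The squared norm in this definition equals $2\sum_m(1-(1-t^2)^{m/2})\|\Phi^{=m}\|^2$, where $\Phi^{=m}$ is the component of Hermite degree $m$. For targets of bounded norm, stability is therefore equivalent to
$$\lim_{k\to\infty}\limsup_{n\to\infty}\|\Phi^{>k}\|=0.\tag{1}$$
A sufficient condition for (1) is $\mathbb E|\nabla\Phi_r|^2=O(1)$. This covers, for example, centered sums of a Lipschitz function over the singular values of $W/\sqrt n$. It also covers weight-level targets of bounded norm with a bounded Euclidean Lipschitz constant.

**Neural functionals.** At the weight joining neurons $j$ and $k$, an NF-Layer [1] takes a linear combination of:

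- the feature at that weight;
- the features stored at $j$ and at $k$;
- the sums of features over the incoming weights and over the outgoing weights of each of these neurons;
- the layerwise totals.

We allow a constant term in each channel. An NFN alternates these layers with an activation $\sigma$, and ends with pooling and a linear readout if it is invariant. By a *smooth activation* we mean GELU, SiLU or softplus.

**Pooling networks.** The lower bound holds for a larger class. A *pooling network* keeps a state $z_e\in\mathbb R^c$ at each matrix entry, and a shared memory $m$ of any finite dimension. Initially $z_e=(W_e,0,\dots,0)$ and $m=\xi$. Each of its $D$ layers computes the vector $s$ of all row and column sums of all channels, and then updates
$$m\leftarrow\psi_t(m,s),\qquad z_e\leftarrow\varphi_{t,e}(z_e,m).\tag{2}$$
The maps $\psi_t$ and $\varphi_{t,e}$ are arbitrary, except that in the sup norm they are $\Lambda$-Lipschitz and at most $\Lambda$ at the origin, where $\Lambda\ge2$. The output $F_r$ is a coordinate of the final memory if $\rho\le1$, and a coordinate of $z_r$ if $\rho=2$.

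This class contains NP and HNP NFNs with any Lipschitz activation and any MLP head. It also contains graph metanetworks [3, 4] with Lipschitz updates and sum or mean aggregation. Equivariance is not required, so IO-encodings and neuron identifiers are allowed.

A sequence of pooling networks is **sublinear** if, for some fixed $\delta>0$ and all large $n$,
$$cD^3\log(n\Lambda)\le n^{1-\delta}.$$

### 2.2 Forests and cycles

A *diagram* $H$ is a finite simple graph whose vertices are assigned to permutable layers and whose edges join consecutive layers. It has $\rho$ distinguished roots, placed in the layers of the site. Each edge $e$ has an integer label $k_e\ge1$, and each vertex $a$ has a multi-index label $\beta_a$. Every non-root vertex must have an incident edge or a nonzero label. The *degree* of $H$ is the sum of all its labels.

Let $h_k$ and $h_\beta$ denote the orthonormal Hermite polynomials. For a diagram with $v$ vertices, define
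$$Y_H(r)=n^{-(v-\rho)/2}\sum_{\iota}\ \prod_e h_{k_e}(W_{\iota(e)})\prod_a h_{\beta_a}(\xi_{\iota(a)}).\tag{3}$$
The sum runs over injective, layer-preserving maps $\iota$ from vertices to neurons that send the roots to $r$.

Non-isomorphic diagrams involve different Hermite monomials, so they are orthogonal. Counting monomials gives $\|Y_H\|^2\to|\mathrm{Aut}(H)|\ge1$. The Hermite coefficients of $\Phi_r$ are constant on the orbits of the stabilizer of $r$, and these orbits correspond to diagrams. Every square-integrable target therefore has an orthogonal expansion in the $Y_H$. The number of diagrams of each degree is bounded independently of $n$.

When $\rho=2$, let $H^+$ be $H$ with an edge added between the roots if there is none. Otherwise let $H^+=H$. We call $H$ **cyclic** if $H^+$ contains a cycle, and a **forest** otherwise. Grouping the terms of the expansion defines
$$\Phi=\Phi^{\mathrm{for}}+\Phi^{\mathrm{cyc}}.$$

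The simplest cyclic invariant is the 4-cycle in one matrix $W$. If $R_j$ and $C_k$ are the squared row and column norms, it is
$$Y_\square=n^{-2}\Big(\operatorname{tr}(WW^\top)^2-\sum_jR_j^2-\sum_kC_k^2+\sum_{j,k}W_{jk}^4\Big).\tag{4}$$

### 2.3 The size gap

**Theorem 1.** *Let $\Phi$ be a stable target on Gaussian weights.*

*(a) For every $\varepsilon>0$ there are constants $c,D,C$ such that, for all large $n$, some NFN $F$ with smooth activation, $c$ channels, $D$ layers and parameters bounded by $n^C$ satisfies*
$$\|F-\Phi^{\mathrm{for}}\|\le\varepsilon,\qquad\text{and hence}\qquad\|F-\Phi\|\le\|\Phi^{\mathrm{cyc}}\|+\varepsilon .$$
*With ReLU, the same holds with constant $c$ and $D=O(\log n)$.*

*(b) Every sublinear sequence of pooling networks $F$ satisfies*
$$\|F-\Phi\|\ge\|\Phi^{\mathrm{cyc}}\|-o(1).$$
*If $\|F\|=O(1)$, then $\langle F,\Phi^{\mathrm{cyc}}\rangle\to0$.*

Only the target is assumed to be stable. The networks in (b) may have arbitrarily high Hermite degree. The theorem follows from two statements about individual diagrams.

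**Proposition 2.** *For every cyclic diagram $H$ there is a constant $C_H$ such that, for all large $n$, every pooling network satisfies*
$$|\langle F,Y_H\rangle|\le(1+\|F\|)\,(\log n)^{C_H}\sqrt{\frac{cD^3\log(n\Lambda)}{n}} .$$

*Proof (sketch).* A random coloring assigns a separate block of weights to each edge of $H$. We give two blocks on a cycle to two players and make everything else public. The diagram is then bilinear in features of the players' inputs. The two remaining arcs of the cycle each contribute a factor $n^{-1/2}$ to the operator norm of this form, so learning about it takes about $n^2$ bits. The players can simulate each layer by exchanging only $O(cn)$ numbers. Appendix A gives the full proof. ∎

**Proposition 3.** *For every forest diagram $H$ there is an NFN $F$ with smooth activation, constant depth, a constant number of channels and parameters $n^{O(1)}$ such that $\|F-Y_H\|=O(n^{-1/2})$. With ReLU, the same holds at depth $O(\log n)$.*

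*Proof (sketch).* Without the injectivity constraint in (3), a tree can be summed from its leaves. Removing the constraint introduces only smaller forests and negligible terms, so we can proceed by induction. Appendix B gives the full proof. ∎

*Proof of Theorem 1.* For fixed $k$, the truncation $\Phi^{\le k}$ is a combination of boundedly many diagrams with bounded coefficients.

For (a), use (1) to choose $k$ with $\|\Phi^{>k}\|\le\varepsilon/2$ for all large $n$. Run the networks of Proposition 3 in parallel, one for each forest of degree at most $k$, and combine their outputs in the last layer.

For (b), suppose first that $\|F\|=O(1)$. For each fixed $k$, Proposition 2 gives
$$|\langle F,\Phi^{\mathrm{cyc}}\rangle|\le o(1)+\|F\|\,\|\Phi^{>k}\|.$$
By (1), the left side tends to zero. Therefore
$$\|F-\Phi\|^2=\|F-\Phi^{\mathrm{for}}\|^2+\|\Phi^{\mathrm{cyc}}\|^2+o(1).$$
Finally, whenever $\|F\|>2\|\Phi\|$, we have $\|F-\Phi\|\ge\|\Phi\|\ge\|\Phi^{\mathrm{cyc}}\|$ directly. ∎

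The dependence on $c$ in Proposition 2 is optimal up to logarithms.

**Proposition 4.** *For each integer $1\le K\le n^2$ there is an NFN $F$ with smooth activation, $O(K)$ channels, constant depth and parameters $n^{O(1)}$ such that $\|F-Y_\square-E\|\le1/n$, where $E$ is orthogonal to $Y_\square$ and $\|E\|^2=O(n/K)$.*

This NFN has correlation $\Omega(\sqrt{K/n})$ with $Y_\square$ when $K\le n$, and vanishing error when $K/n\to\infty$. The proof is in Appendix C.

## 3 Applications

### 3.1 Compressing neural functionals

Applying Theorem 1(b) with $\Phi=F$ shows that a stable, equivariant, sublinear network has a vanishing cyclic part. Part (a) then gives the following.

**Corollary 5.** *On Gaussian weights, let $F$ be a sublinear sequence of pooling networks that is equivariant and stable. For every $\varepsilon>0$ and all large $n$, it is within $\varepsilon$ of an NFN with smooth activation and size independent of $n$.*

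The decomposition also measures the cost of the pointwise ablation studied in [1]. The best pointwise predictor of a weight-level target is $\mathbb E[\Phi_r\mid W_r]$, which keeps only the diagrams with no nonzero label outside the root edge. For a stable target, the largest reduction in squared error that sublinear NFNs can gain over it is asymptotically the squared norm of the remaining forest terms.

### 3.2 Classifying networks from their weights

Let a label $y$ take finitely many values with fixed probabilities $\pi_y$. Given $y$, suppose that the weights have density $p_y$ with respect to the Gaussian law. A classifier outputs a probability vector $(F_y)$. Its *accuracy* is the probability that a label drawn from this vector is correct, namely $\sum_y\pi_y\langle F_y,p_y\rangle$.

**Corollary 6.** *Suppose that each $p_y$ is a stable invariant target. Then sublinear pooling networks have accuracy at most*
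$$\mathbb E\max_y\ \pi_y\,p_y^{\mathrm{for}}(U)+o(1).$$
*For every $\varepsilon>0$ and all large $n$, an NFN with smooth activation and size independent of $n$, followed by a softmax, comes within $\varepsilon$ of this value.*

*Proof.* By Theorem 1(b), the accuracy of a sublinear classifier is $\mathbb E\sum_yF_y\pi_yp_y^{\mathrm{for}}+o(1)$. This gives the upper bound.

For the converse, use Theorem 1(a) to find $G_y$ with $\|G_y-\pi_yp_y^{\mathrm{for}}\|\le\eta$, and set $F=\operatorname{softmax}(G/\eta)$. Then $\sum_yF_yG_y\ge\max_yG_y-O(\eta)$. The classifier $F$ is itself sublinear, so the same formula for the accuracy applies. It is within $O(\eta)+o(1)$ of the bound. ∎

### 3.3 Detecting a low-rank update

Consider deciding whether one matrix has been edited. With probability $1/2$ it is left unchanged. Otherwise it is replaced by
$$W+\lambda n^{-1/2}uw^\top,$$
where $u,w$ are independent uniform vectors in $\{\pm1\}^n$. We fix $0<\lambda<1$, which is the range in which the update creates no outlying singular value. Let $\mathsf N$ be the standard normal distribution function.

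**Corollary 7.** *In this task, sublinear pooling networks have accuracy at most $\mathsf N\big(\lambda^2/(2\sqrt2)\big)+o(1)$. This limit is below $0.64$, and thresholding the Frobenius norm attains it.*

Appendix D proves this by computing the forest part of the likelihood ratio.

El Alaoui and Jordan [17] show that the log-likelihood ratio in this model converges to $N(\mp s^2/2,s^2)$ under the two hypotheses, with $s^2=-\frac12\log(1-\lambda^4)$. The optimal limiting accuracy is therefore $\mathsf N(s/2)$. It exceeds the bound of Corollary 7 for every $\lambda\in(0,1)$ and tends to one as $\lambda\uparrow1$.

### 3.4 Processing trained weights

Suppose that the Gaussian initialization is trained for $T$ steps of SGD on fixed batches of size $b$. Assume that the activation and loss have Lipschitz derivatives, that the learning rates are $n^{O(1)}$, and that all intermediate values are clipped at $n^{O(1)}$.

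This procedure is a pooling network with $O(b)$ channels, $O(T)$ layers and $\Lambda=n^{O(1)}$. Indeed, each $z_e$ holds the current weight, and the memory holds the activations and backpropagated errors. Each matrix-vector product is an entrywise product followed by a row or column sum.

Now apply an NFN with $c$ channels, $D$ layers and parameters $n^{O(1)}$ to the trained weights. The composition is sublinear whenever $(c+b)(D+T)^3\le n^{1-\delta}$. Theorem 1(b) therefore bounds its error on every target that is stable as a function of the initialization. If the NFN also receives the initialization, Theorem 1(a) shows that this bound is attained up to $\varepsilon$.

## 4 Related work

Equivariant weight-space layers were introduced in [1, 2] and extended to graph-based and attention-based models in [3, 4, 7]. As discussed in Section 1, Dayan et al. [5] characterize their expressive power at unrestricted size. Ma et al. [6] design metanetworks that transfer across input widths. Our focus is the best error available at a given size.

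Trees govern message passing on anonymous graphs [8], and this prevents it from counting cycles [9]. Random node features remove that obstruction when size is unrestricted [10]. Loukas [11] introduced communication arguments that bound the size of graph networks with identifiers, for problems such as cycle detection and graph identification. We use the same simulation principle, but obtain vanishing correlation for every cyclic diagram together with a matching construction. Lower bounds for spiked Gaussian matrices are also known for linear sketches [19] and matrix-vector queries [20]. Pooling networks can additionally sum adaptively chosen nonlinear functions of the entries.

Orthogonal expansions indexed by graphs were developed by Janson [12]. Montanari and Wein [13] and Jones and Pesenti [14] relate tree diagrams to iterative algorithms, and our proof of Proposition 3 follows their approach. Our lower bound adapts two further tools. Lemma A.1 uses the martingale method of Girish et al. [15], including their idea of having players reveal directions of large conditional variance. Lemma A.2 is a version of the graph matrix bounds of Ahn et al. [16]. We prove both in the form needed here. The new steps are the reduction from cyclic diagrams to two-party bilinear forms and the resulting characterization of the optimal error.

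## 5 Conclusion

For stable targets on wide Gaussian weights, neural functionals have a size gap. A constant number of channels captures the forest part, and the cyclic part remains out of reach at every sublinear size. At polylogarithmic depth, reaching it requires $n^{3-o(1)}$ activations per layer. This suggests adding operations that close cycles directly, such as products of weight matrices, in preference to adding channels.

**Limitations and future work.** The results are asymptotic, and the constants depend on the degree needed to approximate the target. The constructions use parameters that grow polynomially with $n$. We prove sharpness for the 4-cycle, and denser diagrams may need more than $n$ channels. For non-Gaussian inputs, our conclusions are limited to the settings of Section 3. In particular, they do not characterize general trained model zoos or updates above the spectral threshold. Attention between entire rows of weights [7] is not a pooling operation, and its reach remains open.

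# Appendix

We write $|\cdot|$ for the Euclidean norm. We use Gaussian hypercontractivity: a polynomial $f$ of degree at most $k$ satisfies $\|f\|_{L^q}\le(q-1)^{k/2}\|f\|_{L^2}$ for $q\ge2$.

## A Lower bound for cyclic diagrams

This section proves Proposition 2. Sec. A.1 bounds what a short conversation reveals about bilinear forms. Sec. A.2 expresses a cyclic diagram through such forms, Sec. A.3 converts a pooling network into a conversation, and Sec. A.4 combines these steps.

### A.1 Two-party protocols

Alice and Bob hold independent inputs, which determine vectors $x$ and $y$ respectively. Each vector has at most $N$ coordinates. The coordinates are independent, have mean zero, and are bounded in absolute value by $\tau\ge1$.

The players send $R$ messages in a fixed order, with fixed lengths totalling $S$ bits. Each message is a function of its sender's input and the earlier messages. Let $\Pi$ be the transcript.

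**Lemma A.1.** *Let $(A_r)$ be finitely many matrices with $\sum_rA_r^\top A_r\preceq\alpha^2I$ and $\sum_rA_rA_r^\top\preceq\alpha^2I$. Put $b=\lceil\log_2(2\tau\sqrt N+2)\rceil$. Then*
$$\sum_r\mathbb E\Big[\mathbb E[x^\top A_ry\mid\Pi]^2\Big]\le20\,\tau^4b\,\alpha^2RS .$$

*Proof.* **Extending the protocol.** Put $\gamma=4\tau^2b+1$. After each of her messages, Alice repeats the following step for as long as the covariance of $x$, conditional on everything sent so far, has an eigenvalue above $\gamma$. She takes a top unit eigenvector $u$, chosen by a fixed rule, and sends $\lfloor\langle u,x\rangle\rfloor$ using $b$ bits. Bob does the same with $y$ after each of his messages.

Whether an extra message is sent, and the choice of $u$, are determined by the preceding transcript. Each partial transcript therefore corresponds to a product set of inputs. Conditional on it the two inputs are independent, and one player's messages do not change the conditional law of the other player's input.

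**Bounding the conditional means.** Let $J$ be the total number of extra messages. Let $M$ be the conditional mean of $(x,y)$ given the whole extended transcript.

Before an extra message, the relevant projection has conditional variance above $\gamma$. Afterwards it lies in a known interval of length one, so its variance is at most one. The martingale of conditional means thus makes an increment with conditional second moment at least $\gamma-1$. Orthogonality of increments gives
$$\mathbb E|M|^2\ge4\tau^2b\,\mathbb EJ.\tag{5}$$
Since $M$ is bounded, $\mathbb EJ<\infty$, and the extended protocol terminates almost surely.

For an event $\mathcal E$ of positive probability, let $M_{\mathcal E}=\mathbb E[(x,y)\mid\mathcal E]$. Jensen's inequality and Hoeffding's lemma give, for every vector $\theta$,
$$e^{\langle\theta,M_{\mathcal E}\rangle}\le e^{\tau^2|\theta|^2/2}/\Pr(\mathcal E).$$
Taking $\theta=M_{\mathcal E}/\tau^2$ yields $|M_{\mathcal E}|^2\le2\tau^2\log(1/\Pr(\mathcal E))$.

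The complete extended transcripts form a prefix-free code of expected length $S+b\,\mathbb EJ$, and this length bounds their entropy. Averaging over transcripts gives
$$\mathbb E|M|^2\le2\tau^2(S+b\,\mathbb EJ).$$
Together with (5), this implies $b\,\mathbb EJ\le S$, and hence
$$\mathbb E|M|^2\le4\tau^2S.\tag{6}$$

**Bounding the forms.** A *turn* consists of an original message and the extra messages that follow it. Let $\mu_t,\nu_t$ be the conditional means of $x,y$ after $t$ turns. Initially and after each turn, both conditional covariances are at most $\gamma I$.

By conditional independence, the conditional mean of $x^\top A_ry$ after $t$ turns is $\mu_t^\top A_r\nu_t$. This is a martingale that starts at zero. On a turn of Alice, its increment is $(\mu_t-\mu_{t-1})^\top A_r\nu_{t-1}$. The conditional variance of this increment is at most that of $x^\top A_r\nu_{t-1}$, which is at most $\gamma|A_r\nu_{t-1}|^2$.

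Summing over $r$ gives at most $\gamma\alpha^2|\nu_{t-1}|^2$. By (6) and Jensen's inequality, this has expectation at most $4\gamma\alpha^2\tau^2S$. Bob's turns are symmetric. We now sum over the $R$ turns and use $\gamma\le5\tau^2b$. Conditioning on the coarser transcript $\Pi$ can only decrease the second moments. ∎

### A.2 From a cycle to bilinear forms

Fix a cyclic diagram $H$ with $v$ vertices and degree $k$. Constants below may depend on $H$. Choose a cycle of $H^+$. It has at least four edges, so we can choose two of them, $e\ne e'$, neither of which joins two roots. Both are edges of $H$.

In each layer that contains vertices of $H$, color every neuron independently and uniformly by one of those vertices. Call a map $\iota$ *compatible* with the coloring $\chi$ if $\iota(a)$ has color $a$ for every vertex $a$. Let $Y^\chi$ be the sum (3) restricted to compatible maps.

Every injective map is compatible with the same probability $p_H>0$, which does not depend on $n$. Therefore
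$$Y_H=p_H^{-1}\,\mathbb E_\chi Y^\chi,\tag{7}$$
and it suffices to bound $\langle F,Y^\chi\rangle$ uniformly in $\chi$. Fix $\chi$. Compatible maps are automatically injective. At a given site, distinct compatible maps give distinct Hermite monomials, so $\|Y^\chi\|\le1$.

The *block* of an edge $\{a,a'\}$ is the set of weights between neurons of colors $a$ and $a'$. Different edges have disjoint blocks. Give the block of $e$ to Alice and the block of $e'$ to Bob. All other coordinates of $U$ are public.

Let $x$ consist of the values $h_{k_e}(W_f)$ over Alice's block, and let $y$ consist of the values $h_{k_{e'}}(W_f)$ over Bob's. Then
$$Y^\chi(r)=n^{-(v-\rho)/2}\,x^\top A_ry,\tag{8}$$
where the matrices $A_r$ depend only on the public coordinates. We have $A_r=0$ unless the neurons of $r$ have the colors of the roots. In particular, when $\rho=2$, the weight $W_r$ is public at every site that contributes.

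**Lemma A.2.** *For large $n$, both $\mathbb E\|\sum_rA_r^\top A_r\|_{\mathrm{op}}$ and $\mathbb E\|\sum_rA_rA_r^\top\|_{\mathrm{op}}$ are at most $n^{v-2}(\log n)^C$.*

*Proof.* The two claims differ by exchanging $e$ and $e'$, so we prove the first. Let $P$ consist of the roots and the endpoints of $e$, and let $Q$ consist of the endpoints of $e'$.

We can write $\sum_rA_r^\top A_r=B^\top B$, where the rows of $B$ are indexed by the images of $P$ and the columns by the images of $Q$. An entry of $B$ is a sum over the compatible maps with these images. Each summand is the monomial in (3) with the factors for $e$ and $e'$ removed.

**Two disjoint paths.** Delete $e'$ from the chosen cycle. From each endpoint of $e'$, follow the remaining path until it first meets $P$. Both endpoints of $e$ lie in $P$, so this produces two vertex-disjoint paths from $Q$ to $P$, possibly of length zero. They use neither $e'$ nor any edge with both endpoints in $P$. All their edges therefore contribute Hermite factors to $B$.

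**The trace expansion.** Expand $\mathbb E\operatorname{tr}(B^\top B)^q$ as a sum over cyclic sequences of compatible maps $\iota_1,\dots,\iota_{2q}$, in which consecutive maps agree alternately on $P$ and on $Q$. A term vanishes unless every weight that appears does so in at least two maps. The same holds for every neuron that carries a nonzero label. We count the distinct neurons in a nonvanishing term.

First, each vertex $a$ of $H$ has at most $q$ distinct images. If $a\in P\cup Q$, this follows from the agreement conditions. Otherwise $a$ has a nonzero label or an incident edge other than $e,e'$, so each of its images must be repeated.

Second, consider one of the two paths, with $\ell$ vertices. Its $2q$ images form a connected graph, because consecutive images share an endpoint. Every edge is repeated, so this graph has at most $q(\ell-1)$ edges. It therefore has at most $q(\ell-1)+1$ vertices.

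The term thus uses at most $q(v-2)+2$ neurons. There are at most $(2q)^{2qv}$ patterns of equalities among the images. Each term has expectation at most $(2q)^{qk}$ in absolute value, by Hölder's inequality and hypercontractivity. Hence
$$\mathbb E\|B\|_{\mathrm{op}}^2\le\big(\mathbb E\operatorname{tr}(B^\top B)^q\big)^{1/q}\le(2q)^{2v+k}\,n^{v-2+2/q}.$$
Take $q=\lceil\log n\rceil$. ∎

### A.3 Simulating a pooling network

We may assume $cD^3\log(n\Lambda)\le n$, since otherwise Proposition 2 follows from the Cauchy–Schwarz inequality. Put $\Gamma=5n\Lambda^2$ and $\eta=\Gamma^{-D}/n$.

Each player maintains the states on their own block. Both maintain the memory and the states of the public weights. At each layer, each player sends the row and column sums of their own states, clipped to $[-n^2\Gamma^D,n^2\Gamma^D]$ and rounded toward zero to a multiple of $\eta$. They add the public contributions to these sums and apply (2). Let $\tilde F$ be the resulting output.

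Each message contains at most $2cn$ numbers, and each number takes $O(D\log(n\Lambda))$ bits. The protocol therefore has
$$R=2D,\qquad S=O\big(cnD^2\log(n\Lambda)\big).\tag{9}$$
At every site that contributes to (8), $\tilde F_r$ is determined by the public coordinates and the transcript.

In both the exact and the simulated computation, all states and memory entries after $t$ layers are bounded by $\Gamma^t\max(1,\|U\|_\infty)$. On the event $\|U\|_\infty\le n$, no clipping occurs. On that event, the sup-norm discrepancy $d_t$ between the two computations satisfies $d_0=0$ and
$$d_{t+1}\le\Lambda^2(nd_t+2\eta)\le\Gamma\max(d_t,\eta).$$
Thus $d_D\le1/n$. The complementary event contributes at most $\Gamma^De^{-\Omega(n^2)}$ to $\|F-\tilde F\|$, by the Gaussian tail bound. Since $\Gamma^D=e^{O(n)}$, for large $n$ we obtain
$$\|F-\tilde F\|\le2/n.\tag{10}$$

### A.4 Proof of Proposition 2

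Clip each coordinate of $x$ and $y$ at $\pm(\log n)^k$ and subtract its mean. The resulting vectors $\bar x,\bar y$ satisfy the assumptions of Lemma A.1 with $\tau=2(\log n)^k$ and $N=n^2$. Let $\bar Y$ be (8) with $\bar x,\bar y$ in place of $x,y$.

Clipping affects a coordinate only when its weight has magnitude $\Omega(\log n)$. The $L^2$ change in each coordinate therefore decays faster than any power of $n$. Each site has at most $n^v$ summands, each a product of independent factors, so $\|Y^\chi-\bar Y\|\le1/n$ for large $n$.

Condition on the public coordinates and apply Lemma A.1. Then average over the public coordinates using Lemma A.2. With $Z=\mathbb E[\bar Y\mid\text{public coordinates},\Pi]$, this gives
$$\|Z\|^2\le n^{-\rho}\,n^{-(v-\rho)}\cdot RS\,n^{v-2}(\log n)^{C}\le\frac{cD^3\log(n\Lambda)}{n}(\log n)^{C'},$$
where the last step uses (9).

Since $\tilde F$ is determined by the conditioning at every contributing site, $\langle\tilde F,\bar Y\rangle=\langle\tilde F,Z\rangle$. By (10),
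$$|\langle F,Y^\chi\rangle|\le\|\tilde F\|\,\|Z\|+O\big((1+\|F\|)/n\big).$$
Averaging over $\chi$ as in (7) completes the proof. ∎

## B Constructing forest diagrams

This section proves Proposition 3. We first allow exact multiplication, and then implement it with the activation.

Call a map *arithmetic* if it is computed by a fixed finite sequence of NF-Layers and entrywise products of channels, with a constant number of channels and coefficients $n^{O(1)}$. We store a neuron-level quantity as a channel that is constant along the neuron's row or column, and a global quantity as a constant channel. NF-Layers can copy neuron-level quantities between adjacent matrices, broadcast global quantities, and read each coordinate of $\xi_j$. Sums and products of arithmetic maps are therefore arithmetic. In this appendix, a root may lie in any permutable layer.

Write $A\approx B$ when $\|A-B\|=O(n^{-1/2})$. The maps in Secs. B.1–B.3 are equivariant polynomials of bounded degree. By hypercontractivity, the relation $\approx$ is preserved under products of such maps when their norms are bounded.

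### B.1 Expanding non-injective sums

Consider the sum (3) for a diagram with $v$ vertices, but allow some non-injective maps. Group the maps according to the partition of the vertices into classes with a common image.

For a fixed partition, merge each class into one vertex. Expand the products of Hermite polynomials on coinciding edges and vertices in the Hermite basis. In each resulting term, call an edge *cancelled* if its label is zero. A cancelled edge must come from at least two original edges.

Remove the cancelled edges. Then delete the non-root vertices that have no edges and zero label. Suppose that $I$ vertices are deleted and that the remaining diagram $H'$ has $v'$ vertices. Summing over the images of the deleted vertices gives a factor $O(n^I)$. The term is therefore a multiple of $Y_{H'}$ with coefficient
$$O\big(n^{(v'+2I-v)/2}\big).\tag{11}$$

### B.2 Trees with at most one root

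Let $T$ be a connected tree diagram with $v$ vertices and at most one root. Let $Z_T$ be the sum (3) without the injectivity constraint. It is arithmetic, because it can be evaluated from the leaves using entrywise products and row or column sums. If $T$ has no root, the evaluation ends with a layerwise total.

Expand $Z_T$ as in Sec. B.1. The partition into singletons gives $Y_T$, and every other term has $v'<v$.

Suppose that $H'$ has $\kappa$ components and cycle rank $g$, so that it has $v'-\kappa+g$ edges. The merged graph is connected, so at least $\kappa+I-1$ of its edges were cancelled. Counting the edges of $T$ gives
$$v-1\ge(v'-\kappa+g)+2(\kappa+I-1),$$
or equivalently
$$v'+2I-v\le1-\kappa-g.$$

By (11), there are three possibilities:

- If $\kappa=0$, the term is a constant of size $O(\sqrt n)$.
- If $\kappa=1$ and $g=0$, it is a bounded multiple of a tree with fewer vertices.
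- In every other case, it has norm $O(n^{-1/2})$.

Subtract the constant and the smaller trees from $Z_T$. Induction on $v$ shows that $Y_T\approx A$ for an arithmetic map $A$.

### B.3 General forests

Let $H$ be a forest diagram. Remove the edge between its roots, if there is one. Since $H^+$ is acyclic, what remains is a disjoint union of trees $T_1,\dots,T_m$, each with at most one root.

Let $G=\prod_iY_{T_i}$, multiplied by the Hermite factor of the removed edge if there was one. By Sec. B.2, $G\approx A$ for an arithmetic map $A$.

Expand $G$ as in Sec. B.1. No class now contains two vertices of the same tree. A non-root vertex that forms a singleton class thus keeps its label, and none of its edges coincides with another edge. Such a vertex cannot be deleted.

Each deleted class therefore has at least two members, so $v'+2I\le v$. Equality requires every surviving class to be a singleton. In that case $H'$ is a subgraph of $H$ with the same roots, and is again a forest diagram.

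It follows from (11) that $G-Y_H$ is a bounded combination of forest diagrams with fewer vertices, up to an error $O(n^{-1/2})$. Induction on the number of vertices shows that $Y_H\approx A'$ for an arithmetic map $A'$.

### B.4 Implementing multiplication

The three smooth activations and ReLU all satisfy $\sigma(t)-\sigma(-t)=t$. A channel can therefore be carried unchanged through an activation layer. Products reduce to squares by $4st=(s+t)^2-(s-t)^2$.

Each smooth activation has $\sigma''(0)\ne0$ and a bounded fourth derivative, so
$$\frac{\sigma(\eta t)+\sigma(-\eta t)-2\sigma(0)}{\sigma''(0)\,\eta^2}=t^2+O(\eta^2t^4).$$
On the event $\|U\|_\infty\le n$, all intermediate values of an arithmetic computation are $n^{O(1)}$, and errors are amplified by at most $n^{O(1)}$. Taking $\eta$ to be a sufficiently small inverse power of $n$ makes the output error at most $1/n^2$ on this event.

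Both the exact and the approximate output are bounded by a polynomial in $n$ and $\|U\|_\infty$. The complementary event thus contributes only $e^{-\Omega(n^2)}$ to the $L^2$ error.

For ReLU, we use Yarotsky's construction [18], which approximates $t^2$ on $[0,1]$ within $\varepsilon$ using constant width, bounded parameters and depth $O(\log(1/\varepsilon))$. Applying it to a rescaling of $|t|$, with $\varepsilon$ an inverse power of $n$, gives the same accuracy at depth $O(\log n)$. ∎

## C Computing the 4-cycle

We prove Proposition 4 using a variant of randomized trace estimation [21], with the randomness supplied by the biases.

Divide the real line into $K$ intervals of equal Gaussian measure. Let $\mathbf 1_s\in\{0,1\}^n$ indicate the rows of $W$ whose bias lies in interval $s$. Put $M=(WW^\top/n)^2$. Then
$$n^{-2}\sum_{s=1}^K|WW^\top\mathbf 1_s|^2=\operatorname{tr}M+E,\qquad E=2\sum_{j<j'}\mathbf 1\{j,j'\text{ share an interval}\}\,M_{jj'}.$$

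Changing the sign of row $j$ preserves the law of $W$ and the value of $Y_\square$. It negates exactly those off-diagonal entries of $M$ that involve $j$. The biases are independent of $W$, so the terms of $E$ are orthogonal to each other and to $Y_\square$. Using the standard bound $\mathbb E\|W\|_{\mathrm{op}}^8=O(n^4)$, we get
$$\|E\|^2\le\frac2K\,\mathbb E\|M\|_F^2\le\frac{2n}{K}\,\mathbb E\|W/\sqrt n\|_{\mathrm{op}}^8=O(n/K).$$

Given the indicators, we can compute $\operatorname{tr}M+E$ at constant depth with $O(K)$ channels, using products and NF-Layers. The remaining terms of (4) are arithmetic. Adding them gives $Y_\square+E$.

Finally, replace each indicator by a piecewise linear function with ramps of width $n^{-C}$. The probability that any bias falls in a ramp is $O(n^{3-C})$. The outputs before and after this replacement have fourth moments bounded by a power of $n$ that does not depend on $C$. For large $C$, the replacement therefore changes the output by $o(1/n)$ in $L^2$.

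Each piecewise linear function is a combination of at most four ReLUs and a constant. For a smooth activation, $|\eta\,\sigma(t/\eta)-\max(t,0)|=O(\eta)$ uniformly in $t$. Taking $\eta$ polynomially small, and implementing products as in Sec. B.4, gives total error at most $1/n$. ∎

## D The rank-one likelihood ratio

We prove Corollary 7. Put $\theta=\lambda/\sqrt n$. The density of the edited matrix with respect to the Gaussian law is
$$p(W)=\mathbb E_{u,w}\prod_{j,k}\exp\big(\theta u_jw_kW_{jk}-\theta^2/2\big).$$
For a multi-index $\alpha$ of total degree $m$, its Hermite coefficient is $\theta^m/\sqrt{\alpha!}$ if all row and column sums of $\alpha$ are even, and zero otherwise.

**Stability.** Let $\zeta$ be a sum of $n$ independent uniform signs, divided by $\sqrt n$. The multinomial theorem gives
$$\|p^{=m}\|^2=\lambda^{2m}(\mathbb E\zeta^m)^2/m!\le\lambda^{2m},$$
because the odd moments of $\zeta$ vanish and the even moments are at most $(m-1)!!$. Since $\lambda<1$, the density $p$ has bounded norm and satisfies (1). It is thus a stable invariant target.

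**The forest part.** Consider a forest in which the edge labels at every vertex have an even sum. Removing leaves one at a time shows that every edge label is even.

Such a diagram, with $v$ vertices and degree $m$, contributes $O(n^{v-m})$ to $\|p\|^2$. We have $v\le m$, with equality only for a matching whose edges all have label two. By the tail bound above, $p^{\mathrm{for}}$ agrees with the sum of these matching terms up to $o(1)$ in $L^2$.

Let $p'$ be the density of a matrix with independent $N(0,1+\theta^2)$ entries. On a matching of $i$ edges with label two, both $p$ and $p'$ have coefficient $(\theta^2/\sqrt2)^i$. There are $(1+o(1))n^{2i}/i!$ such matchings, so their total squared coefficient tends to $(\lambda^4/2)^i/i!$. On the other hand,
$$\|p'\|^2=(1-\theta^4)^{-n^2/2}\to e^{\lambda^4/2}=\sum_{i\ge0}\frac{(\lambda^4/2)^i}{i!}.$$
The matching terms therefore carry asymptotically all of the norm of $p'$ as well. Hence $\|p^{\mathrm{for}}-p'\|\to0$.

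**The accuracy.** By Corollary 6, a sublinear classifier has accuracy at most $\frac12\mathbb E\max(1,p')+o(1)$. The main term is the optimal accuracy for distinguishing entry variance $1$ from entry variance $1+\theta^2$.

Since $p'$ is increasing in $\|W\|_F$, the optimal test for that problem thresholds $(\|W\|_F^2-n^2)/(\sqrt2\,n)$. This statistic converges to $N(0,1)$ under the first variance and to $N(\lambda^2/\sqrt2,1)$ under the second. The limiting accuracy is therefore $\mathsf N(\lambda^2/(2\sqrt2))$.

The rank-one update changes $\|W\|_F^2$ by $\lambda^2n$ plus a term of order $\sqrt n$ in probability. The same statistic thus has the same two limits in the original task, and thresholding it attains the bound. ∎
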